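# Offline Multi-Action Policy Learning: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Athey and Wager (2018) bound the regret of cross-fitted doubly robust policy learning in terms of an entropy integral and a worst-case variance. We give a short, self-contained proof of their theorem, with the stated constants. The proof applies one maximal inequality directly to the estimated scores, and then compares the learned policy with its neighbors in a finite cover of the policy class. It needs no oracle estimator, concentration inequality for suprema, or Donsker theorem. The hypothesis on the nuisance estimates is incomplete as originally printed, and we work under one that is weaker than what the original proof uses.

## 1. Introduction

Hospitals, firms and public agencies often have to choose a treatment rule on the basis of records of past decisions. Each record shows the outcome of only one action, and the probabilities with which the actions were assigned may be unknown. A common remedy is to estimate the value of every candidate policy with cross-fitted doubly robust scores, and to select the policy $\hat\pi$ with the largest estimate.

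The main theorem of Zhou, Athey and Wager (2018, Theorem 3; hereafter ZAW) concerns this procedure. It states that, for each large sample size $n$, the regret satisfies

$$
R(\hat\pi)\le\Big(54.4\sqrt2\,\kappa(\Pi)+435.2+\sqrt{2\log(1/\delta)}\Big)\sqrt{\frac{V_*}{n}}
\tag{1}
$$

with probability at least $1-2\delta$. Here $\kappa(\Pi)$ measures the size of the policy class and $V_*$ measures the noise in comparing two policies.

Their analysis begins with an oracle that knows the propensities and the mean rewards. It treats the oracle by chaining in three regimes, a contraction argument and Talagrand's inequality, and then couples the feasible objective to the oracle objective. This raises the question studied here: how much of this analysis does (1) require?

### 1.1. Our Contributions

We prove (1) by showing that $\sqrt n\,R(\hat\pi)\to0$ in probability, so that no constant has to be tracked. Three observations keep the proof short.

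- *A finite cover localizes the learned policy.* Cover $\Pi$ by finitely many small balls. The best regret within each ball is either zero or at least some fixed $\gamma>0$. A consistent $\hat\pi$ therefore falls in a ball of the first kind, and its regret is at most the oscillation of the estimation error on that ball.
- *The oracle is unnecessary.* This oscillation is small because the ball is small. The estimated scores need not converge, so we analyze them as they are.
- *One inequality suffices.* We bound the Hölder constant of the symmetrized process by half of itself plus a sum of finite maxima. The resulting inequality gives consistency, shows that small balls remain small in the sample, and controls the oscillation.

Sections 4, 5.1 and 5.2 contain the whole argument. Beyond elementary probability, it uses only symmetrization and the bound on a finite maximum of Rademacher sums. Both are proved in the appendix.

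### 1.2. Related Work

The closest earlier work is Luedtke and Chambaz (2017, Theorem 1 and Corollary 7). The fact that regret over a Donsker policy class is $o_p(n^{-1/2})$ for a fixed distribution is theirs. They build on Koltchinskii (2006), and they assume that the value estimates are uniformly asymptotically linear. Hanneke and Xu (2025) obtain the same rate for classification with VC classes, through a uniform Bernstein inequality and localization. We borrow from this line of work the idea of comparing the learned policy with a nearby good one. Section 5.3 compares the proofs.

A second line of work develops variance-dependent regret bounds with estimated nuisance components; see Athey and Wager (2021), Foster and Syrgkanis (2019) and Demirer et al. (2019). The scores go back to Robins, Rotnitzky and Zhao (1994). Conditioning on the training folds and isolating a product of estimation errors are standard steps (Chernozhukov et al. 2018), which ZAW also take.

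Our maximal inequality is of the classical uniform entropy type. It takes dyadic nets from Dudley (1967) and envelope-weighted distances from Pollard (1982). Bounding a Hölder constant by a weighted sum of maxima is familiar from Kolmogorov's continuity criterion. The absorption step is the device used to compute an operator norm on a net (Vershynin 2018, Section 4.4).

## 2. Problem Setup

There are $d$ actions, with potential rewards $Y(1),\dots,Y(d)$. We observe $n$ independent copies $Z_i$ of $Z=(X,A,Y)\sim P$, where $X\in\mathcal X$ is a feature, $A$ is the action taken, and $Y=Y(A)$. Write

$$
e_a(x)=\mathbb P[A=a\mid X=x],\qquad \mu_a(x)=\mathbb E[Y(a)\mid X=x],\qquad \mu=(\mu_1,\dots,\mu_d).
$$

**Assumption 1.** The potential rewards are bounded and are independent of $A$ given $X$. There is $\eta>0$ with $e_a(x)\ge\eta$ for all $a$ and $x$.

A policy maps $\mathcal X$ to the probability simplex in $\mathbb R^d$, so randomized policies are allowed. Fix a nonempty class $\Pi$ of policies. Like ZAW, we take suprema over policies to be measurable; this is automatic when $\Pi$ is countable.

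**Definition 1.** The value of $\pi$ is $Q(\pi)=\mathbb E\langle\pi(X),\mu(X)\rangle$. Its regret is $R(\pi)=\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi)$.

**Definition 2.** For a probability measure $\nu$ on $\mathcal X$, the Hamming pseudometric is

$$
H_\nu(\pi,\pi')=\nu\{x:\pi(x)\ne\pi'(x)\}.
$$

An $\epsilon$-net is a set $S\subseteq\Pi$ such that every policy in $\Pi$ is within distance $\epsilon$ of a member of $S$. Let $N_H(\epsilon)$ be the supremum, over the empirical measures $\nu$ of all finite sequences in $\mathcal X$, of the size of a smallest $\epsilon$-net. Set

$$
\kappa(\Pi)=\int_0^1\sqrt{\log N_H(\epsilon^2)}\,d\epsilon .
$$

## 3. Algorithm: Cross-fitted Augmented Inverse Propensity Weighted Learning

The algorithm of ZAW, abbreviated CAIPWL, splits the indices into a fixed number $K\ge2$ of folds, whose sizes $n_k$ differ by at most one. For each fold $k$, it fits $\hat\mu_a^{-k}$ and $\hat e_a^{-k}$ on the other folds. An observation $i$ in fold $k$ receives the score vector

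$$
\hat\Gamma_{i,a}=\hat\mu_a^{-k}(X_i)+\mathbf 1\{A_i=a\}\,\frac{Y_i-\hat\mu_a^{-k}(X_i)}{\hat e_a^{-k}(X_i)},\qquad a=1,\dots,d.
$$

The output $\hat\pi$ is any maximizer over $\Pi$ of

$$
\hat Q(\pi)=\frac1n\sum_{i=1}^n\langle\pi(X_i),\hat\Gamma_i\rangle .
$$

Let $\Gamma$ be the score of $Z$ computed with the true $\mu$ and $e$. Assumption 1 gives $\mathbb E[\Gamma\mid X]=\mu(X)$. The variance parameter in (1) is

$$
V_*=\sup_{\pi,\pi'\in\Pi}\mathbb E\big[\langle\Gamma,\pi(X)-\pi'(X)\rangle^2\big].
$$

Below, $\|\cdot\|$ is the $L^2$ norm over both the training data and an independent observation. We call a sequence $F_n\ge0$ *uniformly integrable* if $\limsup_n\mathbb E[F_n\mathbf 1\{F_n>B\}]\to0$ as $B\to\infty$.

**Assumption 2.** For every $a$ and $k$:

1. $\|\hat\mu_a^{-k}-\mu_a\|\,\|1/\hat e_a^{-k}-1/e_a\|=o(n^{-1/2})$.
2. The sequences $\hat\mu_a^{-k}(X)^2$ and $\hat e_a^{-k}(X)^{-2}$ are uniformly integrable.

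**Remark 1.** Assumption 2 of ZAW, as printed, asks only that $\|\hat\mu_a-\mu_a\|\,\|\hat e_a-e_a\|=o(n^{-1/2})$. This alone cannot imply (1). Take two equally likely actions, $Y(1)=1$, $Y(2)=0$, the two constant policies, $K=2$ and $n$ even. Let $\hat e=e$, $\hat\mu_1=1$ and $\hat\mu_2=n/2$, so that the printed product is zero. The estimated value of action 1 is $1$, and that of action 2 is half a sum of $n$ independent signs. Hence $R(\hat\pi)=1$ with probability tending to $1/2$.

Our Assumption 2 covers both natural ways of completing their hypothesis.

- The appendix proof of ZAW's Lemma 3 uses that $\|\hat\mu_a-\mu_a\|$ and $\|1/\hat e_a-1/e_a\|$ both tend to zero, with product $o(n^{-1/2})$. This implies both parts above, because $\mu_a$ and $1/e_a$ are bounded.
- If $\hat\mu_a$ and $1/\hat e_a$ are uniformly bounded, as they are after clipping, then the printed condition implies both parts. In this case one of the two estimates may be inconsistent.

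The last assumption is unchanged from ZAW.

**Assumption 3.** There are $C,D>0$ and $0<\omega<1/2$ such that $N_H(\epsilon)\le C\exp(D\epsilon^{-\omega})$ for all $0<\epsilon<1$.

Since $\omega/2<1/4$, this makes the following constant finite:

$$
c=32\sum_{j\ge0}2^{-j/4}\sqrt{\log N_H(2^{-j-9})}.
$$

## 4. A Maximal Inequality for Nearby Policies

Assumption 3 is in force throughout this section. Let $P_m$ be the empirical measure of $m$ independent draws $Z_1,\dots,Z_m$ from $P$. Write $H_m$ and $H_P$ for the Hamming distances under the $X$-marginals of $P_m$ and $P$. For a nonempty set of pairs $T\subseteq\Pi\times\Pi$, put

$$
h_m(T)=\mathbb E\sup_{(\pi,\pi')\in T}H_m(\pi,\pi').
$$

### 4.1. Bounding the Oscillation

We first note that small nets exist under every measure.

**Lemma 1.** *For every probability measure $\nu$ on $\mathcal X$ and every $0<\epsilon<1$, there is an $\epsilon$-net for $H_\nu$ of size at most $N_H(\epsilon/2)$.*

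*Proof:* Let $S\subseteq\Pi$ be a finite set whose pairwise $H_\nu$-distances exceed $\epsilon$. By the law of large numbers, they also exceed $\epsilon$ under the empirical measure of some finite sample. A ball of radius $\epsilon/2$ for that measure contains at most one member of $S$, so $|S|\le N_H(\epsilon/2)$. Any such $S$ of largest size is an $\epsilon$-net. ∎

**Lemma 2.** *Let $g(z,p)$ be a measurable function of $z=(x,a,y)$ and a point $p$ of the simplex, with $|g(z,p)|\le G(z)$ and $PG^2<\infty$. Write $g_\pi(z)=g(z,\pi(x))$. For every $m$, every $T$ and every $B\ge0$,*

$$
\sqrt m\;\mathbb E\sup_{(\pi,\pi')\in T}\big|(P_m-P)(g_\pi-g_{\pi'})\big|
\le c\,(PG^2)^{1/4}\Big(B^2h_m(T)+P\big[G^2\mathbf 1\{G>B\}\big]\Big)^{1/4}.
\tag{2}
$$

*For $B=0$, the right side equals $c\,(PG^2)^{1/2}$.*

*Proof:*

*Step 1: Symmetrization.* Let $\sigma_i$ be independent uniform signs, and set $W(\pi)=m^{-1/2}\sum_i\sigma_ig_\pi(Z_i)$. By Lemma A.1, the left side of (2) is at most $2\,\mathbb E\sup_T|W(\pi)-W(\pi')|$.

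Fix the sample and let $v=P_mG^2$. We may suppose $v>0$, since otherwise $W=0$. Let $H$ be the Hamming distance under the measure that puts mass $G(Z_i)^2/(mv)$ on each $X_i$. The functions $g_\pi$ and $g_{\pi'}$ agree wherever the policies agree, and differ by at most $2G$ elsewhere. Thus

$$
W(\pi)-W(\pi')=\langle\sigma,b\rangle\quad\text{for a fixed vector } b \text{ with } |b|_2\le2\sqrt{vH(\pi,\pi')}.
\tag{3}
$$

Let $M=M(\sigma)$ be the smallest nonnegative number such that

$$
|W(\pi)-W(\pi')|\le M\,H(\pi,\pi')^{1/4}\qquad\text{for all }\pi,\pi'\in\Pi .
$$

It is finite: (3), Cauchy–Schwarz and $H\le1$ give $M\le2\sqrt{mv}$.

*Step 2: Absorbing the Hölder constant.* For $j\ge0$, Lemma 1 provides a $2^{-j-8}$-net $S_j$ for $H$ with $|S_j|\le N_H(2^{-j-9})$. Define

$$
\xi_j=\max\big\{|W(s)-W(s')|:\ s,s'\in S_j,\ H(s,s')\le2^{2-j}\big\}.
$$

The maximum runs over at most $|S_j|^2$ ordered pairs, and by symmetry the absolute value can be dropped. Hence (3) and Lemma A.2 give

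$$
\mathbb E_\sigma\xi_j\le8\cdot2^{-j/2}\sqrt{v\log|S_j|}.
$$

Take any $\pi,\pi'$ with $h=H(\pi,\pi')>0$, and choose $j\ge0$ with $2^{-j}\le h<2^{1-j}$. There are $s,s'\in S_j$ within $h/256$ of $\pi,\pi'$, respectively. Then $H(s,s')\le2h\le2^{2-j}$, so

$$
|W(\pi)-W(\pi')|\le\xi_j+2M(h/256)^{1/4}\le\big(2^{j/4}\xi_j+M/2\big)\,h^{1/4}.
$$

By the minimality of $M$, we have $M\le\sum_j2^{j/4}\xi_j+M/2$. Subtracting $M/2$ and averaging over the signs yields $2\,\mathbb E_\sigma M\le c\sqrt v$.

*Step 3: Averaging over the sample.* Splitting the weights according to whether $G\le B$ shows that $vH\le B^2H_m+P_m[G^2\mathbf 1\{G>B\}]$. Therefore

$$
2\,\mathbb E_\sigma\sup_T|W(\pi)-W(\pi')|
\le c\sqrt v\,\sup_TH^{1/4}
\le c\,v^{1/4}\Big(B^2\sup_TH_m+P_m\big[G^2\mathbf 1\{G>B\}\big]\Big)^{1/4}.
$$

Take expectations and apply Jensen's inequality to the concave function $(u,w)\mapsto(uw)^{1/4}$. ∎

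### 4.2. A Finite Cover of the Policy Class

For each $0<r<1$, use Lemma 1 to fix a finite $r$-net $S(r)$ for $H_P$. Define

$$
\Pi_s=\{\pi\in\Pi:H_P(\pi,s)\le r\}\quad(s\in S(r)),\qquad T_r=\bigcup_{s\in S(r)}\Pi_s\times\Pi_s .
$$

These balls cover $\Pi$ and do not depend on the data. The distance to a fixed policy is itself the mean of a function of the form $g_\pi$. Lemma 2 therefore shows that the balls are also small in the sample.

**Lemma 3.** $\limsup_{m\to\infty}h_m(T_r)\le2r$.

*Proof:* For $s\in S(r)$, apply Lemma 2 with $g(z,p)=\mathbf 1\{p\ne s(x)\}$, $G=1$, $T=\Pi\times\{s\}$ and $B=0$. This gives

$$
\mathbb E\sup_{\pi\in\Pi}|H_m(\pi,s)-H_P(\pi,s)|\le c/\sqrt m .
$$

Since $H_m(\pi,\pi')\le H_m(\pi,s)+H_m(\pi',s)$, summing these errors over $s$ yields $h_m(T_r)\le2r+2c\,|S(r)|/\sqrt m$. ∎

## 5. Regret Bound for CAIPWL

### 5.1. Policy Differences with Estimated Scores

For a set of pairs $T$, denote the largest error in comparing two policies by

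$$
\mathcal E_n(T)=\sup_{(\pi,\pi')\in T}\big|(\hat Q-Q)(\pi)-(\hat Q-Q)(\pi')\big| .
$$

**Lemma 4.** *Under Assumptions 1–3,*

$$
\mathbb E\,\mathcal E_n(\Pi\times\Pi)=O(n^{-1/2})\qquad\text{and}\qquad
\lim_{r\to0}\ \limsup_{n\to\infty}\ \sqrt n\,\mathbb E\,\mathcal E_n(T_r)=0 .
$$

*Proof:*

*Step 1: Removing the bias.* For $i$ in fold $k$, write $\hat\Gamma_i=\Psi^k(Z_i)+U^k(Z_i)$. Omitting the argument $X$ and the superscript $-k$, the two terms are

$$
\Psi_a^k=\hat\mu_a+\mathbf 1\{A=a\}\Big(\frac{Y-\mu_a}{\hat e_a}+\frac{\mu_a-\hat\mu_a}{e_a}\Big),\qquad
U_a^k=\mathbf 1\{A=a\}\,(\mu_a-\hat\mu_a)\Big(\frac1{\hat e_a}-\frac1{e_a}\Big).
$$

By Cauchy–Schwarz and part 1 of Assumption 2,

$$
\beta_n:=\max_k\sum_a\mathbb E|U_a^k|=o(n^{-1/2}).
$$

Given $X$ and the fitted functions, Assumption 1 shows that $\Psi_a^k$ has mean $\hat\mu_a+0+(\mu_a-\hat\mu_a)=\mu_a$. Thus $g^k(z,p)=\langle p,\Psi^k(z)\rangle$ satisfies $Pg^k_\pi=Q(\pi)$, whatever the fitted functions are. With $P^{(k)}$ the empirical measure of fold $k$, it follows that

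$$
\mathbb E\,\mathcal E_n(T)\le\sum_k\frac{n_k}{n}\,\mathbb E\sup_T\big|(P^{(k)}-P)(g^k_\pi-g^k_{\pi'})\big|+\beta_n .
\tag{4}
$$

*Step 2: Applying the maximal inequality.* The function $g^k$ has envelope $G_k=\max_a|\Psi_a^k|$. By Assumption 1, $G_k^2$ is at most a constant times $\sum_a(1+\hat\mu_a^2+\hat e_a^{-2})$, so it is uniformly integrable. In other words,

$$
\tau(B):=\limsup_{n\to\infty}\ \max_k\ \mathbb E\big[G_k^2\mathbf 1\{G_k>B\}\big]
$$

tends to zero as $B\to\infty$. Also $\tau(0)\le B^2+\tau(B)<\infty$ for large $B$.

In the $k$-th term of (4), condition on $\hat\mu^{-k}$ and $\hat e^{-k}$. Then $g^k$ is fixed, while fold $k$ remains an independent sample from $P$. Apply Lemma 2, and remove the conditioning by the same use of Jensen's inequality as before. Since $\sum_k\sqrt{n_k/n}\le\sqrt K$, we obtain

$$
\limsup_{n\to\infty}\sqrt n\,\mathbb E\,\mathcal E_n(T)\le c\sqrt K\,\tau(0)^{1/4}\Big(B^2\limsup_{m\to\infty}h_m(T)+\tau(B)\Big)^{1/4}.
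$$

Taking $T=\Pi\times\Pi$ and $B=0$ proves the first claim. For the second, take $T=T_r$, use Lemma 3, and let $r\to0$ and then $B\to\infty$. ∎

### 5.2. Main Regret Bound

**Theorem 1.** *Under Assumptions 1–3, $\sqrt n\,R(\hat\pi)\to0$ in probability. Moreover, for every $0<\delta<1$ there is $N_\delta$ such that, for each $n\ge N_\delta$, with probability at least $1-2\delta$,*

$$
R(\hat\pi)\le\Big(54.4\sqrt2\,\kappa(\Pi)+435.2+\sqrt{2\log(1/\delta)}\Big)\sqrt{\frac{V_*}{n}} .
$$

*Proof:* Since $\hat Q(\hat\pi)\ge\hat Q(\pi)$ for every $\pi\in\Pi$,

$$
R(\hat\pi)-R(\pi)=Q(\pi)-Q(\hat\pi)\le(\hat Q-Q)(\hat\pi)-(\hat Q-Q)(\pi).
$$

Hence every subset $\Pi'\subseteq\Pi$ that contains $\hat\pi$ satisfies

$$
R(\hat\pi)\le\inf_{\Pi'}R+\mathcal E_n(\Pi'\times\Pi').
\tag{5}
$$

In particular, $R(\hat\pi)\le\mathcal E_n(\Pi\times\Pi)$.

Fix $r$. There are only finitely many numbers $\inf_{\Pi_s}R$ with $s\in S(r)$. So there is $\gamma>0$, independent of $n$, such that each of them is either zero or at least $\gamma$. If $R(\hat\pi)<\gamma$, then a ball containing $\hat\pi$ must have infimum zero, and (5) gives $R(\hat\pi)\le\mathcal E_n(T_r)$. By Markov's inequality, for every $t>0$,

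$$
\mathbb P\big[\sqrt n\,R(\hat\pi)>t\big]\le\frac{\mathbb E\,\mathcal E_n(\Pi\times\Pi)}{\gamma}+\frac{\sqrt n\,\mathbb E\,\mathcal E_n(T_r)}{t}.
$$

Let $n\to\infty$ and then $r\to0$. Lemma 4 shows that the left side tends to zero.

If $V_*>0$, the stated bound follows by taking $t=435.2\sqrt{V_*}$. If $V_*=0$, then for all $\pi,\pi'\in\Pi$,

$$
|Q(\pi)-Q(\pi')|=\big|\mathbb E\langle\Gamma,\pi(X)-\pi'(X)\rangle\big|\le\sqrt{V_*}=0,
$$

so every policy has zero regret. ∎

**Remark 2.** The proof also gives a finite-sample bound. Combining (4), (5) and Lemma 2 with $B=0$,

$$
\mathbb E R(\hat\pi)\le c\,\max_k\|G_k\|\sqrt{K/n}+\beta_n .
$$

Here $c$ depends only on $\Pi$, and $c=O(\sqrt L)$ if $\log N_H(\epsilon)\le L(1+\log(1/\epsilon))$. The $n^{-1/2}$ rate is therefore uniform over any family of distributions on which $\|G_k\|$ and $\sqrt n\,\beta_n$ are bounded.

### 5.3. Comparisons

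The shortest route to (1) that we know from the existing literature has three parts.

1. Show that the oracle class is Donsker (van der Vaart and Wellner 1996, Theorem 2.5.2). This rests on chaining and on a uniform law of large numbers for squared differences.
2. Show that the estimated and oracle objectives differ by $o_p(n^{-1/2})$, uniformly over $\Pi$. This takes a further maximal inequality and, in general, consistency of both nuisance estimates.
3. Apply the theorem of Luedtke and Chambaz (2017). Its proof passes to the $L^2$ closure of $\Pi$ and compares $\hat\pi$ with the set of optimal elements of that closure.

In our proof the second part disappears, and the third becomes the choice of $\gamma$. Section 4 replaces the first. It still uses nets at every dyadic scale, but each pair of policies is approximated only once, and the required uniform law is a special case of the same inequality.

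One may ask whether bounding the error over all of $\Pi$, as ZAW do, would give more, namely an $N_\delta$ that does not depend on the distribution. No proof can give this.

**Proposition 1.** *There is a finite class $\Pi$ for which no single $N_{1/4}$ is valid in Theorem 1 for all distributions with $e_a\equiv1/2$ and $|Y(a)|\le2$, even when $\hat\mu=\mu$ and $\hat e=e$.*

*Proof:* Let $d=2$ and let $X$ be uniform on $\{1,\dots,q\}$, with $q\ge2$. For $j=0,\dots,q$, let $\pi_j$ choose action 2 when $x=j$ and action 1 otherwise. In any sample, fewer than $1/\epsilon$ points have frequency above $\epsilon$, so $N_H(\epsilon)\le1+1/\epsilon$. Using $\log(1+u)\le\sqrt u$, we get $\kappa(\Pi)\le2$. For $\delta=1/4$, the factor in parentheses in (1) is thus below $600$, whatever $q$ is.

Let $Y(1)=0$ and $Y(2)=\zeta-\theta$, where $\zeta$ is an independent uniform sign and $0\le\theta\le1$. Then

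$$
\Gamma=\big(0,\ 2\zeta\mathbf 1\{A=2\}-\theta\big),\qquad V_*=\frac{2(2+\theta^2)}q,\qquad R(\pi_j)=\frac\theta q\quad(j\ge1).
$$

For large $n$, take $\theta=1000\sqrt{2q/n}$. For $j\ge1$ we have $R(\pi_j)\sqrt{n/V_*}\to1000/\sqrt2>600$, so (1) eventually fails unless $\hat\pi=\pi_0$.

Now $\hat Q(\pi_0)=0$. By the central limit theorem, the variables $\sqrt{nq/2}\,\hat Q(\pi_j)$, $1\le j\le q$, converge jointly to independent $N(-1000,1)$ variables. Hence $\mathbb P[\hat\pi=\pi_0]\to\Phi(1000)^q$, where $\Phi$ is the standard normal distribution function. This limit is below $1/2$ when $q$ is large enough. ∎

**Remark 3.** The same example with $\theta=0$ shows that the uniform deviation bound in ZAW's Lemma 2 does not hold as stated in the arXiv version. Indeed, $\sqrt{2n/V_*}\,\max_{j\ge1}\hat Q(\pi_j)$ converges in law to the maximum of $q$ independent standard normals. This grows without bound in $q$, although $\kappa(\Pi)\le2$.

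The difficulty lies in part 2 of their Lemma 1. With one observation at each point and weights $(0,1)$, the policies $\pi_1,\dots,\pi_q$ are at mutual distance $1$ in their normalized inner product distance. A $1/3$-net then needs $q$ elements, whereas that lemma would allow at most $N_H(1/9)\le10$. The proof given here uses neither lemma, and shows that their main conclusion stands.

## 6. Conclusion and Future Work

The regret bound for CAIPWL follows from one maximal inequality and a finite cover of the policy class. Apart from a tail condition, the nuisance estimates enter only through the product of their errors. Proposition 1 shows that a bound uniform in the distribution must involve more than $\kappa(\Pi)\sqrt{V_*/n}$. It would be useful to know whether a sharp variance-dependent bound of that kind admits an equally short proof.

## Appendix: Auxiliary Results

Both results are classical. The $\sigma_i$ are independent uniform signs, independent of the sample.

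**Lemma A.1.** *For a class $\mathcal F$ of functions with an integrable envelope,*

$$
\mathbb E\sup_{f\in\mathcal F}|(P_m-P)f|\le2\,\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_if(Z_i)\Big| .
$$

*Proof:* Let $Z_1',\dots,Z_m'$ be an independent copy of the sample. By Jensen's inequality, the left side is at most $\mathbb E\sup_f|m^{-1}\sum_i(f(Z_i)-f(Z_i'))|$. Swapping $Z_i$ with $Z_i'$ preserves the joint law, so the $i$-th summand may be multiplied by $\sigma_i$. The triangle inequality completes the proof. ∎

**Lemma A.2.** *If $b_1,\dots,b_N\in\mathbb R^m$ have Euclidean norm at most $\rho$, then $\mathbb E\max_l\langle\sigma,b_l\rangle\le\rho\sqrt{2\log N}$.*

*Proof:* For $\lambda>0$, Jensen's inequality and $\cosh u\le\exp(u^2/2)$ give

$$
\exp\big(\lambda\,\mathbb E\max_l\langle\sigma,b_l\rangle\big)\le\sum_l\mathbb E\exp\big(\lambda\langle\sigma,b_l\rangle\big)\le N\exp(\lambda^2\rho^2/2).
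$$

Take logarithms, divide by $\lambda$, and take the infimum over $\lambda$. ∎
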